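\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\clog}{\textsc{C-Log}}
\newcommand{\cOr}{\mathbin{\mathbf{Or}}}
\newcommand{\cAnd}{\mathbin{\mathbf{And}}}
\newcommand{\cAll}{\mathbf{All}\,}
\newcommand{\gad}[1]{\textnormal{\textsc{#1}}}
\newcommand{\Kn}{\mathrm{Knows}}

\title{A Dichotomy for Inference with Causal Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the causal logic \clog, even model checking is NP-complete, because the
outcome of a process need not show which choices were made. In this paper, we
determine which forms of rules are responsible. We consider propositional rule
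schemas whose head is a choice between sets of atoms and whose body is an
arbitrary formula. Recursion and negation are unrestricted; object creation and
nested rules are excluded. For every finite set of such schemas, we show that
model checking is in P or NP-complete, and we give a decidable criterion. Apart
from a degenerate case, there are two tractable classes. One is solved by a greedy
fixpoint computation and the other by matroid intersection. We also prove
dichotomies for model expansion and endogenous model expansion, for all finite
sets of schemas that contain facts and the rule $b\leftarrow a$ and in which no
body uses a variable with both signs.
\end{abstract}

\section{Introduction}
The user of a modelling language wants to know which of its constructs make
reasoning expensive. For classical propositional logic, Schaefer's theorem
\cite{Schaefer} gives a complete answer: for every finite set of constraint forms,
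satisfiability is in P or NP-complete, and the forms themselves tell us which.
This paper proves a theorem of that kind for non-deterministic causal rules.

Such rules are at the heart of CP-logic \cite{CP} and of \clog, the causal part
of FO(C) \cite{BVDV}. An example of a \clog\ theory is
\[
\left\{\begin{array}{l}
\cAll p[\mathrm{Source}(p)]:\Kn(p).\\
\cAll p,q[\mathrm{Link}(p,q)\land\Kn(p)]:\Kn(q).\\
\cAll p,q,r[\mathrm{Group}(p,q,r)\land(\Kn(p)\lor\Kn(q)\lor\Kn(r))]:\\
\qquad\Kn(p)\cOr\Kn(q)\cOr\Kn(r).
\end{array}\right\}
\]
A message starts at the sources and travels along one-way links. A group of three
persons may also pass it on once, from any member to any other. Could it be that
everybody ends up knowing the message? This is a model checking question, and
our results answer it in polynomial time. If instead only $p$ may speak for the
group, the question becomes NP-complete.

Bogaerts, Vennekens, Denecker and Van den Bussche \cite{BVDV} showed that model
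checking and model expansion for \clog\ are NP-complete. They also showed that
endogenous model expansion is in P for total theories without $\mathbf{Select}$
and $\mathbf{New}$, and asked which restrictions make model expansion tractable.
Classifications in the style of Schaefer are known for some non-monotonic
formalisms, e.g., default logic \cite{CHS} and abduction \cite{NZ}. The closest
one to our setting is due to Truszczy\'nski \cite{Trusz}, who classified
disjunctive logic programs under stable and supported models by the numbers of
atoms in their rules. He pointed out that a program is not the conjunction of its
rules, so that it is unclear whether semantic properties of single rules can
support a classification.

We show that for causal rules they can. Our main result classifies model checking
for \emph{every} finite set of schemas $(H_1\cOr\dots\cOr H_m)\leftarrow\varphi$,
where the $H_i$ are sets of atoms and $\varphi$ is a propositional formula. One of
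the tractable classes has no counterpart in Schaefer's list: it is defined by a
matroid condition, and it allows recursion through choices. For unate schemas, in
the presence of facts and the rule $b\leftarrow a$, we also classify both model
expansion tasks. This answers the question of \cite{BVDV} for these rule
languages. All our restrictions concern the form of rules. Restrictions on how
rules are connected, such as stratification, are not classified here.

We proceed as follows. Section~\ref{sec:prelim} fixes syntax and semantics.
Section~\ref{sec:mc} states and proves the dichotomy for model checking.
Section~\ref{sec:ex} illustrates it and shows what changes when rules are nested.
Section~\ref{sec:mx} treats model expansion, and Section~\ref{sec:concl}
concludes.

\section{Preliminaries}\label{sec:prelim}
Propositional formulas are built with $\land,\lor,\neg$ and the truth constants.
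They are evaluated in partial interpretations by the Kleene truth tables. We write
$X+v$ and $X-v$ for $X\cup\{v\}$ and $X\setminus\{v\}$. We assume familiarity with
matroids and use three standard results.
\begin{itemize}
\item If a non-empty family of subsets of a finite set is closed under subsets but
is not a matroid, then there are a set $W$ and distinct $v_1,v_2,v_3\notin W$ such
that $W+v_1+v_2$ and $W+v_3$ belong to it, while $W+v_3+v_1$ and $W+v_3+v_2$ do
not \cite[Ch.~39]{Schrijver}.
\item A largest common independent set of two matroids can be found in polynomial
time, given independence tests \cite{Edmonds}, \cite[Ch.~41]{Schrijver}.
\item An integer-valued submodular function can be minimised in polynomial time,
given a procedure that evaluates it \cite{GLS}, \cite[Ch.~45]{Schrijver}.
\end{itemize}

\subsection{Syntax of Causal Rules}
\begin{definition}
A \emph{schema} is an expression $(H_1\cOr\dots\cOr H_m)\leftarrow\varphi$ with
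$m\ge1$. Its \emph{alternatives} $H_i$ are non-empty sets of propositional
variables, read as $\mathbf{And}$-conjunctions, and its \emph{body} $\varphi$ is a
formula. We write $S$ for its set of variables. A \emph{language} $\Gamma$ is a
finite set of schemas.

A \emph{rule} $r$ over a finite set $V$ of atoms is a schema together with a map
$\pi_r:S\to V$, which need not be injective. A \emph{$\Gamma$-program} is a finite
list of rules over $V$ with schemas in $\Gamma$.
\end{definition}
We omit the body if it is the constant true. A rule with schema $a$ is a
\emph{fact}. Any $\mathbf{And}$/$\mathbf{Or}$-combination of atoms can serve as a
head, by distributing $\mathbf{And}$ over $\mathbf{Or}$.

\subsection{Semantics of Causal Rules}
\begin{definition}
A \emph{selection} $\zeta$ picks an alternative $\zeta(r)$ for every rule $r$. It
determines the logic program with a clause $x\leftarrow\pi_r(\varphi)$ for every
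rule $r$, with body $\varphi$, and every $x\in\pi_r(\zeta(r))$. A set
$I\subseteq V$ is a \emph{model} if, for some selection, the well-founded model of
this logic program is two-valued and has $I$ as its set of true atoms.
\emph{Model checking for $\Gamma$} asks, given a $\Gamma$-program and $I$, whether
$I$ is a model.
\end{definition}

This is the semantics of \cite{BVDV}, specialised to our rules. Indeed, let the
\clog\ theory $\Delta_\Gamma$ contain
$\cAll u,\bar x[R_s(u,\bar x)\land\varphi]:H_1\cOr\dots\cOr H_m$ for every schema
$s\in\Gamma$. Here each variable $x$ of $s$ is read as the atom $P(x)$, the
predicate $R_s$ is exogenous, and $u$ names the rule. Interpretations of the $R_s$
are then just $\Gamma$-programs. Hence our results describe the data complexity of
$\Delta_\Gamma$ on inputs in which the $R_s$ are two-valued.

It is convenient to describe models by the times at which atoms become known. For
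$D\subseteq V$, let $I|D$ be the partial interpretation that agrees with $I$ on
$D$ and is unknown elsewhere. For $t:V\to\mathbb Q$, let
$V_{<q}=\{y\mid t(y)<q\}$, and define $V_{\le q}$ likewise. ``Earlier'' and
``later'' refer to $t$ and are always strict.

\begin{definition}
Given $I$, $\zeta$ and $t$, a rule $r$ \emph{causes} $x\in I$ if
$x\in\pi_r(\zeta(r))$ and the body of $r$ is true in $I|V_{<t(x)}$. The pair
$(\zeta,t)$ is a \emph{schedule} for $I$ if
\begin{itemize}
\item[(S1)] every $x\in I$ is caused by some rule, and
\item[(S2)] for every rule $r$ and every $x\in\pi_r(\zeta(r))\setminus I$, the
body of $r$ is false in $I|V_{\le t(x)}$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:schedule}
$I$ is a model if and only if it has a schedule.
\end{lemma}
\begin{proof}
By \cite{DV}, the well-founded model is the result of any maximal sequence of the
following steps, starting with all atoms unknown. One may make true some unknown
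atoms that have a clause with a true body. One may also make false a set of
unknown atoms, if all their clauses have false bodies afterwards. If such a
sequence ends in $I$, let $t(x)$ be the step at which $x$ gets its value.
Conversely, given a schedule, go through the values $q$ of $t$ in increasing
order. First assign the true atoms with time $q$, and then the false ones. By (S1)
and (S2), these are legal steps, and they end in $I$.
\end{proof}

\section{A Dichotomy for Model Checking}\label{sec:mc}
In this section we define three classes of languages. We show that model checking
is in P for these, and NP-complete for all others.

\subsection{Tractable Forms}
\begin{definition}
A \emph{view} of a schema is a set $T\subseteq S$ of variables, thought of as
true. We always write $F=S\setminus T$. A set $A\subseteq S$ \emph{settles} if the
body is not unknown when $A\cap T$ is true, $A\cap F$ is false, and all other
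variables are unknown. An alternative is \emph{admissible} if it is contained in
$T$. The view is \emph{inactive} if the body is false when $T$ is true and $F$ is
false. Otherwise it is \emph{active} if it has an admissible alternative, and
\emph{violated} if it has none.
\end{definition}
The set $S$ settles, and so does every superset of a set that settles. The view of
a rule $r$ in $I$ is $\pi_r^{-1}(I)$, and we call $r$ active, inactive or violated
accordingly. Active rules are the ones that can cause atoms.

\begin{definition}
Consider an active view, and let $U$ be the union of its admissible alternatives.
A \emph{trigger} is a set $A\subseteq T$ such that $A\cup F$ settles. It is
\emph{useful} if $U\not\subseteq A$. A \emph{key} is a variable $v$ such that
$\{v\}$ is a trigger. A set $X\subseteq T$ is \emph{producible} if it lies in an
admissible alternative and $T\setminus X$ is a trigger. The view
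\begin{itemize}
\item is \emph{spontaneous} if $\emptyset$ is a trigger;
\item is \emph{competitive} if, for some trigger $A$, no admissible alternative
contains $U\setminus A$;
\item \emph{reads falsity} if some useful trigger does not settle;
\item is \emph{reversible} if it satisfies (R1) and, unless it is spontaneous,
also (R2) and (R3):
\begin{itemize}
\item[(R1)] the producible sets are the independent sets of a matroid on $T$;
\item[(R2)] every useful trigger contains a key;
\item[(R3)] every circuit of this matroid with at least two elements consists of
keys.
\end{itemize}
\end{itemize}
\end{definition}
The producible sets always include $\emptyset$ and are closed under subsets.
Inactive rules cause nothing, but they can keep false atoms unknown.

\begin{definition}
In an inactive view, a set $A\subseteq S$ is \emph{safe} if it settles or some
alternative is disjoint from $A\cap F$. The view \emph{delays falsity} if $F$ is
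not safe.
\end{definition}
The set $S$ and all subsets of $T$ are safe. A safe set stays safe when variables
of $T$ are added.

\begin{definition}
A language is \emph{coupled} if some view of one of its schemas reads falsity and
some view of one of its schemas delays falsity. A language is
\begin{itemize}
\item \emph{degenerate} if no view is spontaneous;
\item \emph{greedy} if no view is competitive and, in case the language is
coupled, the safe sets of every inactive view are closed under union;
\item \emph{reversible} if it is not coupled and every active view is reversible.
\end{itemize}
\end{definition}

\begin{example}
Take $T=S$. The schema $a\cOr b$ is then competitive and reversible, and so is
$(a\cOr b\cOr c)\leftarrow a\lor b\lor c$. The schema $b\leftarrow a$ is
reversible and not competitive. The schemas $(a\cAnd b)\cOr c$, \
$c\leftarrow a\land b$ and $(a\cOr b)\leftarrow c$ fail (R1), (R2) and (R3)
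respectively. The schema $a\leftarrow\neg b$ reads falsity in the view $\{a\}$ and
delays falsity in the view $\{b\}$.
\end{example}

\begin{thm}\label{thm:main}
Let $\Gamma$ be a language. If $\Gamma$ is degenerate, greedy or reversible, then
model checking for $\Gamma$ is in P. Otherwise, it is NP-complete.
\end{thm}

The criterion is decidable, since $\Gamma$ has finitely many views. The proof has
three parts: Section~\ref{ssec:greedy} treats greedy languages,
Section~\ref{ssec:rev} reversible ones, and Section~\ref{ssec:hard} hardness. We
start with two lemmas that relate views to schedules.

\begin{lemma}\label{lem:local}
Fix $I$, $t$ and a rule $r$.
\begin{enumerate}
\item[(a)] If $r$ is violated, it fails (S2). If $r$ is active, it satisfies (S2)
if and only if $\zeta(r)$ is admissible.
\item[(b)] If $r$ is inactive, some choice of $\zeta(r)$ satisfies (S2) if and
only if all sets $\pi_r^{-1}(V_{\le q})$ are safe.
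\item[(c)] If $r$ satisfies (S2) and causes $x$, then $r$ is active, and the
variables in $T$ whose atoms are earlier than $x$ form a useful trigger.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), a body that is true in $I$ is not false in any $I|D$. For (b), the sets
$\pi_r^{-1}(V_{\le q})$ form a chain. Condition (S2) says that $\zeta(r)\cap F$
avoids every member that does not settle. Such an alternative exists exactly when
the largest of these members, if any, is safe, and then all members are safe. For
(c), $r$ is active by (a). The variables with earlier atoms settle, so those in
$T$ form a trigger. This trigger omits a variable of $\zeta(r)$ that is mapped to
$x$.
\end{proof}

A \emph{derivation} of $I$ consists of an admissible alternative $\zeta(r)$ for
every active rule and a map $t:I\to\mathbb Q$, with the following property. For
every $x\in I$ there is an active rule $r$ with $x\in\pi_r(\zeta(r))$ such that
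the variables in $T$ whose atoms are earlier than $x$ form a trigger.

\begin{lemma}\label{lem:uncoupled}
If $\Gamma$ is not coupled and no rule is violated in $I$, then $I$ is a model if
and only if it has a derivation.
\end{lemma}
\begin{proof}
A schedule gives a derivation by Lemma~\ref{lem:local}. Conversely, take a
derivation. If no view delays falsity, give all false atoms one common time before
the true atoms. Then (S1) holds, and each set $\pi_r^{-1}(V_{\le q})$ of an
inactive rule is empty or contains $F$, so it is safe. Otherwise no view reads
falsity, and we give all false atoms one common time after the true atoms. The
triggers in the derivation are useful, so they settle and (S1) holds. Each set
$\pi_r^{-1}(V_{\le q})$ is now a subset of $T$ or equal to $S$, so again it is
safe.
\end{proof}

\subsection{From Greedy Languages to a Fixpoint Computation}\label{ssec:greedy}
\begin{lemma}\label{lem:greedy}
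Model checking for a greedy language is in P.
\end{lemma}
\begin{proof}
Reject if some rule is violated. If $\Gamma$ is not coupled, delete the inactive
rules; by Lemma~\ref{lem:uncoupled} this does not change the answer. Call
$D\subseteq V$ \emph{good} if $\pi_r^{-1}(D)$ is safe for every remaining inactive
rule $r$. Good sets are closed under union and under adding atoms of $I$. Start
with $D=\emptyset$ and apply the following steps until nothing changes.
\begin{itemize}
\item \emph{Fire} an active rule $r$ that has not yet been fired and for which
$\pi_r^{-1}(D)$ settles. That is, select an admissible alternative that contains
$U\setminus\pi_r^{-1}(D)$, and add its atoms to $D$. It exists because the view is
not competitive. Afterwards, $\pi_r(U)\subseteq D$.
\item \emph{Release} false atoms, i.e., replace $D$ by the largest good subset of
$D\cup(V\setminus I)$.
\end{itemize}
To find the largest good subset of a set $E$, repeatedly take an inactive rule $r$
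for which $A=\pi_r^{-1}(E)$ is not safe. Let $A^\circ$ be the largest safe subset
of $A$, and delete $\pi_r(A\setminus A^\circ)$ from $E$. No good subset of $E$
contains a deleted atom. Thus the algorithm runs in polynomial time, and $D$ is
good throughout. We accept if finally $D=V$.

If we accept, let $t(x)$ be the step at which $x$ was added. By
Lemma~\ref{lem:local}, this yields a schedule. Conversely, suppose that there is a
schedule but that finally $D\ne V$. Let $q$ be the least time of an atom outside
$D$, so that $V_{<q}\subseteq D$. Every rule that causes an atom at time $q$ has
then been fired, so that atom is in $D$. Hence $V_{\le q}\setminus D$ is a
non-empty set of false atoms. By Lemma~\ref{lem:local}(b), $V_{\le q}$ is good,
and so is $D\cup V_{\le q}$. A release step would therefore enlarge $D$, a
contradiction.
\end{proof}

\subsection{From Reversible Languages to Matroid Intersection}\label{ssec:rev}
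\begin{lemma}\label{lem:rev}
Model checking for a reversible language is in P.
\end{lemma}

The obstacle is that three requirements must be met at once: every rule produces
a set that it can produce, every atom gets a cause, and causes are not circular.
We show that the last two depend only on how many causes each atom receives. The
counting idea is borrowed from degree-constrained orientations of graphs and
hypergraphs \cite{FG,FKK}.

Assume that no rule is violated in $I$, and consider only the active rules. Let
$M_r$ be the matroid of $r$ and $K_r$ its set of keys. Given sets $X_r$ of
variables, say that $r$ \emph{enters} $Z\subseteq I$ if $\pi_r(X_r)$ meets $Z$
and, moreover, $r$ is spontaneous or $\pi_r(K_r)\not\subseteq Z$.

\begin{lemma}\label{lem:enter}
$I$ has a derivation if and only if there are bases $X_r$ of the $M_r$ such that
every non-empty $Z\subseteq I$ is entered by some rule.
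\end{lemma}
\begin{proof}
Take a derivation. For every $x\in I$, fix a rule $r$ that derives it and a
variable $v\in\zeta(r)$ with $\pi_r(v)=x$, and put $v$ in $X_r$. The trigger used
for the earliest atom of $\pi_r(X_r)$ is disjoint from $X_r$, so $X_r$ is
producible. Now let $x$ be an earliest atom of $Z$. By (R2), its rule is
spontaneous or has a key whose atom is earlier than $x$, and hence outside $Z$. So
this rule enters $Z$. That remains true when we extend each $X_r$ to a basis.

Conversely, choose admissible alternatives $\zeta(r)\supseteq X_r$ and list the
atoms of $I$ one at a time. If $Z$ is the set of atoms not yet listed, take a rule
$r$ that enters $Z$ and list an atom of $\pi_r(X_r)\cap Z$ next.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rev}]
Reject if some rule is violated. By Lemma~\ref{lem:uncoupled}, it remains to test
the condition of Lemma~\ref{lem:enter}. Let $M$ be the direct sum of the $M_r$,
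let $E$ be its ground set, and let $\pi:E\to I$ combine the maps $\pi_r$. A basis
$X$ of $M$ is a family of bases $X_r$. Put
\[
i(Z)=\sum_r|X_r\cap\pi_r^{-1}(Z)|,
\]
where $r$ ranges over the non-spontaneous rules with $\pi_r(K_r)\subseteq Z$. Then
$Z$ is entered if and only if $|X\cap\pi^{-1}(Z)|\ge i(Z)+1$.

We claim that $i$ does not depend on $X$. Let $r$ be non-spontaneous. By (R3),
every element of $M_r$ outside $K_r$ is a loop or a coloop. So every basis consists
of the set $L_r$ of coloops outside $K_r$ and a fixed number $k_r$ of keys. With
$[\,\cdot\,]$ for the indicator of a condition, $r$ contributes
\[
k_r\,[\pi_r(K_r)\subseteq Z]+\sum_{v\in L_r}[\pi_r(K_r+v)\subseteq Z]
\]
to $i(Z)$. This proves the claim. It also shows that $i$ is supermodular, since
every function $Z\mapsto[W\subseteq Z]$ is. Hence $g(Z)=|\pi^{-1}(Z)|-i(Z)-1$ is
submodular. Call $Y\subseteq E$ \emph{sparse} if
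\[
|Y\cap\pi^{-1}(Z)|\le g(Z)\quad\text{for all non-empty }Z\subseteq I.
\]
We have shown that $I$ is a model if and only if the complement of some basis of
$M$ is sparse. Sparseness can be tested in polynomial time: for every $x\in I$,
minimise the submodular function $g(Z)-|Y\cap\pi^{-1}(Z)|$ over the sets $Z$ that
contain $x$. If $\emptyset$ is not sparse, reject.

Otherwise the sparse sets form a matroid. This is a construction of Edmonds
\cite{Edmonds}; we include the argument. Let $Y$ be a maximal sparse subset of
$W\subseteq E$, and call a non-empty $Z$ \emph{tight} if its inequality is an
equality. By submodularity, the union of two intersecting tight sets is tight. So
the maximal tight sets $Z_1,\dots,Z_k$ are disjoint. Since $Y$ is maximal, they
cover $\pi(W\setminus Y)$. Therefore
\[
|Y|=\sum_jg(Z_j)+\bigl|W\setminus\pi^{-1}(Z_1\cup\dots\cup Z_k)\bigr|.
\]
The right-hand side bounds the size of every sparse subset of $W$. Thus all maximal
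sparse subsets of $W$ have the same size, as required.

Complements of bases of $M$ are the bases of its dual $M^*$. So $I$ is a model if
and only if $M^*$ and the sparse matroid have a common independent set whose size
is the rank of $M^*$. Matroid intersection decides this.
\end{proof}

\subsection{From the Remaining Languages to NP-Hardness}\label{ssec:hard}
Our reductions replace parts of a program by other parts that behave in the same
way, also with respect to time.

\begin{definition}
A \emph{gadget} is a program with a fixed truth value for each atom and a set of
\emph{terminal} atoms. The other atoms are \emph{private}. Let $\tau$ assign
rational times to the terminals, and let $X$ be a set of true terminals. The
gadget \emph{realises} $(\tau,X)$ if, for some selection and some extension of
$\tau$ to all atoms, (S2) holds and all atoms of $X$ and all private true atoms are
caused. A language \emph{expresses} a gadget if some gadget over that language has
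the same terminals, with the same truth values, and realises the same pairs.
\end{definition}

Suppose a program contains a copy of a gadget whose private atoms occur nowhere
else; terminals with equal truth values may be identified. The rest of the program
depends on this copy only through the times of the terminals and the set of
terminals that it causes. Replacing it by a gadget that realises the same pairs
therefore does not affect the existence of a schedule. So expressibility is
transitive and gives polynomial reductions.

In the following gadgets all atoms are terminals, $f$ is false, and all other atoms
are true.
\[
\begin{array}{ll@{\qquad\quad}ll}
\gad{Fact}(a):&a&\gad{Fork}(a,b,c):&(a\cAnd b)\cOr c\\
\gad{Either}(a,b):&a\cOr b&\gad{Branch}(u,a,b):&(a\cOr b)\leftarrow u\\
\gad{Conj}(a,b,c):&c\leftarrow a\land b&\gad{Guess}(a,b,z):&
a\cOr b,\ \ a\leftarrow z,\ \ b\leftarrow z\\
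\gad{Neg}(f,a):&a\leftarrow\neg f&\gad{Hold}(a,f):&f\leftarrow\neg a
\end{array}
\]
The gadget $\gad{Hold}(a,f)$ causes nothing and requires $\tau(a)\le\tau(f)$. The
gadget $\gad{Guess}(a,b,z)$ never causes $z$ and can always cause one of $a$ and
$b$, whichever we like. It can cause both exactly when one of them is later than
$z$. With \gad{Conj} we obtain $b\leftarrow a$ and all longer conjunctions. In
particular, \gad{Either} and \gad{Conj} together express \gad{Guess}.

\begin{lemma}\label{lem:hard}
Model checking for $\Gamma$ is NP-hard if $\Gamma$ expresses (a) \gad{Fork}, or
(b) \gad{Fact} and \gad{Branch}, or (c) \gad{Guess} and \gad{Conj}.
\end{lemma}
\begin{proof}
In each case we build a program from these gadgets, with all atoms true.

(a) SAT is NP-hard when every variable occurs at most three times \cite{Tovey}. By
removing pure literals and flipping signs, we may assume that every variable occurs
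positively in clauses $a,b$, possibly equal, and negatively in one clause $c$. Take
the clauses as atoms, and add $\gad{Fork}(a,b,c)$ for every variable. The
selections that cause all atoms are the satisfying assignments.

(b) Hamiltonicity is NP-hard for digraphs of out-degree at most two
\cite{Plesnik}. By splitting a vertex, so is the existence of a Hamiltonian path
from a given vertex $s$. Take the vertices as atoms. Add $\gad{Fact}(s)$, and
$\gad{Branch}(u,a,b)$ for every vertex $u$ with out-neighbours $a,b$, possibly
equal. In a schedule, every vertex other than $s$ is caused from an earlier
in-neighbour, and no vertex is used twice in this way. These arcs form a
Hamiltonian path from $s$. Conversely, such a path gives a schedule.

(c) We use the saturation argument of \cite{BVDV}. Given a CNF formula, take an
atom for every literal and every clause, and an atom $z$. Add
$\gad{Guess}(\ell,\bar\ell,z)$ for every pair of complementary literals, and
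$c\leftarrow\ell$ for every literal $\ell$ of a clause $c$. Let the conjunction of
all clauses cause $z$. In a schedule, every clause has a literal that is earlier
than $z$, and no two such literals are complementary. Conversely, given a
satisfying assignment, schedule its true literals, then the clauses, then $z$, and
then the other literals.
\end{proof}

We now build these gadgets from views. Unless stated otherwise, every variable of
$F$ is mapped to its own private false atom. To \emph{pin} a variable of $T$ is to
map it to its own private atom with a \gad{Fact} gadget. When the view is active,
all these atoms can be scheduled before everything else.

\begin{lemma}\label{lem:either}
A non-degenerate language expresses \gad{Fact}. If it has a competitive view, it
also expresses \gad{Either}.
\end{lemma}
\begin{proof}
For $\gad{Fact}(a)$, take a spontaneous view and map all of $T$ to $a$.

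Now let $A$ be a trigger such that $U\setminus A$ lies in no admissible
alternative. Let $Z$ be a minimal subset of $U\setminus A$ that lies in none. Then
$|Z|\ge2$. Pin $T\setminus Z$, map two variables of $Z$ to terminals $a$ and $b$,
and map the rest of $Z$ to distinct private atoms. The rule must cause these
private atoms, so it cannot also cause both $a$ and $b$. Since $Z$ is minimal and
$A$ is pinned, it can also cause either one of them, at any time.
\end{proof}

\begin{lemma}\label{lem:irrev}
If a language expresses \gad{Fact} and \gad{Either} and has an active view that is
not reversible, then it expresses \gad{Fork}, \gad{Conj} or \gad{Branch}.
\end{lemma}
\begin{proof}
\emph{Case 1: (R1) fails.} Take $W,v_1,v_2,v_3$ as in Section~\ref{sec:prelim} for
the family of producible sets. Map these variables to distinct private atoms, with
the same names, and pin the rest of $T$. Add $\gad{Either}(v_1,a)$,
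$\gad{Either}(v_2,b)$ and $\gad{Either}(v_3,c)$. The rule must cause $W$, and it
must cause each $v_j$ whose terminal is to be caused. Lemma~\ref{lem:local}(c),
applied to the earliest of these atoms, shows that they form a producible set. So
$c$ cannot be caused together with $a$ or $b$.

To cause $a$ and $b$, let the third \gad{Either} gadget cause $v_3$ at the start.
The rule then causes $W+v_1+v_2$, and the other two gadgets are free to cause $a$
and $b$ at any time. In the same way, $W+v_3$ lets us cause $c$. This is
$\gad{Fork}(a,b,c)$.

\emph{Case 2: the view is not spontaneous and (R2) fails.} Let $A$ be a minimal
trigger inside a useful trigger without keys. Then $A$ is useful and $|A|\ge2$.
Split $A$ into non-empty parts $A_1,A_2$, and map $A_1$, $A_2$ and $T\setminus A$
to $a$, $b$ and $c$. Call this rule $r$. By minimality of $A$, the rule $r$ can
cause $c$ exactly when $a$ and $b$ are both earlier, and it can cause $a$ or $b$
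only when $c$ is earlier. If it can never cause $a$ or $b$, we have \gad{Conj}.

Otherwise, say that it can cause $a$. Then $A_1$ meets $U$, and $T\setminus A_1$ is
a trigger, while $A_1$ is not. So mapping $A_1$ to $a$ and $T\setminus A_1$ to $a'$
expresses $a\leftarrow a'$. Now take $r$, make $a$ and $b$ private, and add
$a\leftarrow a'$ and $b\leftarrow b'$. If $c$ is caused, then $a$ and $b$ are
earlier than $c$. They are thus not caused by $r$, so $a'$ and $b'$ are earlier
still. Conversely, we can always place $a$ and $b$ just after $a'$ and $b'$. This
is $\gad{Conj}(a',b',c)$.

\emph{Case 3: the view is not spontaneous, (R1) and (R2) hold, and (R3) fails.} Let
$C$ be a circuit with distinct elements $v,w$, where $v$ is not a key. The set
$C-v$ is non-empty and producible, so $(T\setminus C)+v$ is a useful trigger. By
(R2), $T\setminus C$ contains a key, and hence it is a trigger. As $C$ is not
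producible, $C$ lies in no admissible alternative. The sets $C-v$ and $C-w$ do.

Take two rules with this view. Both map $T\setminus C$ to $u$, and they map $w$ to
one shared private atom. The first maps $v$ to $a$, and the second maps $v$ to $b$.
Each maps the rest of $C$ to distinct private atoms of its own. By (R2), every
caused atom is later than the atom of some key, which is $u$ or a private true
atom. By induction on time, every caused atom is therefore later than $u$. A rule
that causes the shared atom must also cause its own private true atoms. Its
alternative thus contains $C-v$ and omits $v$, so $a$ and $b$ are not both caused.

Conversely, let one rule select an alternative containing $C-w$ and the other one
containing $C-v$, and place the private true atoms after $u$. They are all caused,
and so is the terminal of the former rule if it is later than $u$. This is
$\gad{Branch}(u,a,b)$.
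\end{proof}

\begin{lemma}\label{lem:coupled}
A non-degenerate coupled language expresses \gad{Conj}. If the safe sets of some
inactive view are not closed under union, it also expresses \gad{Guess}.
\end{lemma}
\begin{proof}
Take a view with a useful trigger $A$ that does not settle. Pin $A$, map $F$ to
$f$, and map $T\setminus A$ to $a$. The rule can cause $a$ exactly when $f$ is
earlier, so this is $\gad{Neg}(f,a)$. Next take a view that delays falsity, and map
$T$ to $a$ and $F$ to $f$. Of the sets $\emptyset,T,F,S$, only $F$ is not safe. By
Lemma~\ref{lem:local}(b), this is $\gad{Hold}(a,f)$. Now $\gad{Hold}(a,f)$,
$\gad{Hold}(b,f)$ and $\gad{Neg}(f,c)$, with $f$ private, express
$\gad{Conj}(a,b,c)$.

For the second claim, let $A$ and $B$ be safe while $A\cup B$ is not. Both
$A\cap F$ and $B\cap F$ are non-empty, since adding variables of $T$ preserves
safety. Pin $T\cap(A\cup B)$, and map the rest of $T$ to $z$. Give the private false
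atoms the names of their variables, and add $\gad{Hold}(z,f)$ for every
$f\in F\setminus(A\cup B)$. Using \gad{Neg} and \gad{Conj}, also add
\[
a\leftarrow\bigwedge_{f\in A\cap F}\neg f\qquad\text{and}\qquad
b\leftarrow\bigwedge_{f\in B\cap F}\neg f .
\]
The atom $z$ is never caused. Suppose that $a$ and $b$ are both caused and neither
is later than $z$. Let $q$ be the largest time of an atom in $(A\cup B)\cap F$; then
$q<\tau(z)$. The variables known at time $q$ include $(A\cup B)\cap F$ and lie in
$A\cup B$. They thus form a set that is not safe, contradicting
Lemma~\ref{lem:local}(b).

Conversely, give the pinned atoms and $A\cap F$ one common time before all
terminals, and give the rest of $F$ the time $\tau(z)$. The sets of known variables
are $\emptyset$, $A\cup(B\cap T)$ and $S$, all of which are safe. Now $a$ can be
caused at any time, and $b$ can be caused too if it is later than $z$. The same
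holds with $a$ and $b$ exchanged. This is $\gad{Guess}(a,b,z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The problem is in NP, since we can guess a selection. Suppose $\Gamma$ is
degenerate. By Lemma~\ref{lem:local}(c), an earliest true atom has no cause, so
only $\emptyset$ can be a model. It is one if and only if all rules are inactive in
it. Lemmas~\ref{lem:greedy} and~\ref{lem:rev} cover the other tractable cases.

Now let $\Gamma$ be in none of the three classes. If it is coupled, it expresses
\gad{Conj} by Lemma~\ref{lem:coupled}. As it is not greedy, it expresses
\gad{Either} by Lemma~\ref{lem:either} or \gad{Guess} by Lemma~\ref{lem:coupled},
and hence \gad{Guess} in both cases. If it is not coupled, it has a competitive view
and an active view that is not reversible. By Lemmas~\ref{lem:either}
and~\ref{lem:irrev}, it expresses \gad{Fact}, \gad{Either}, and one of \gad{Fork},
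\gad{Conj} and \gad{Branch}. In every case, Lemma~\ref{lem:hard} applies.
\end{proof}

\section{Example: Passing On a Message}\label{sec:ex}
\begin{example}
The theory in the introduction uses the reversible language
\[
\{\,a,\quad b\leftarrow a,\quad(a\cOr b\cOr c)\leftarrow a\lor b\lor c\,\}.
\]
Let $I$ be the set of all persons. A basis of $M$ picks one recipient in every
group, and $i(Z)$ is the number of groups and links that lie entirely within $Z$.
Count one delivery for each source, for the end of each link, and for the recipient
of each group. Then $I$ is a model if and only if recipients can be picked so that
every non-empty $Z$ receives more than $i(Z)$ deliveries. The order of events has
disappeared from the problem.

Model checking becomes NP-complete if we add $(a\cOr b)\leftarrow c$, where one
member speaks for the group. It also does so if we add $c\leftarrow a\land b$,
where a person needs to hear the message twice, or $a\leftarrow\neg b$. The last
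two schemas make no choices at all.
\end{example}

\clog\ also allows rules inside the alternatives of a choice. Theorem~\ref{thm:main}
does not cover these, and they lead to a further kind of algorithm. Write $x\sim y$
for $(x\leftarrow y)\cAnd(y\leftarrow x)$. The following expression describes two
groups in which corresponding pairs of members must talk:
\[
\bigl((a\sim b)\cAnd(a'\sim b')\bigr)\cOr\bigl((b\sim c)\cAnd(b'\sim c')\bigr)
\cOr\bigl((a\sim c)\cAnd(a'\sim c')\bigr).
\]

\begin{prop}\label{prop:nested}
For programs made of facts and instances of this expression, deciding whether the
set of all atoms is a model is in RP. If the third alternative is removed, it is
NP-complete.
\end{prop}
\begin{proof}
We use the determinant method of Lov\'asz \cite{Lovasz}. Take an unknown $X_v$ for
every atom, and the equation $X_v=0$ for every fact $v$. For the $j$-th instance,
take the equations
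\[
\alpha_j(X_a-X_b)+\beta_j(X_b-X_c)=0,\qquad
\alpha_j(X_{a'}-X_{b'})+\beta_j(X_{b'}-X_{c'})=0 .
\]
The values $(1,0)$, $(0,1)$ and $(1,1)$ of $(\alpha_j,\beta_j)$ equate the pairs in
the three alternatives. A selection derives all atoms if and only if it connects
every atom to a fact, that is, if and only if its system has rank $|V|$. Every
$|V|\times|V|$ minor is homogeneous of degree at most two in each pair
$(\alpha_j,\beta_j)$. A non-zero binary form of degree at most two does not vanish
at three pairwise non-proportional points. Applying this to one pair at a time, we
see that some selection works if and only if some such minor is a non-zero
polynomial. Computing the rank at random integer values tests this with one-sided
error.

Without the third alternative, making $b$ and $b'$ facts and identifying $c$ with
$c'$ gives $\gad{Fork}(a,a',c)$. The reduction of Lemma~\ref{lem:hard}(a) applies.
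\end{proof}

\section{Complexity Results for Model Expansion}\label{sec:mx}
In this section we classify the two other inference tasks of \cite{BVDV} that have
a fixed domain. Here we need an assumption on the language.

\subsection{Inference Tasks}
\begin{definition}
\emph{Model expansion} takes a $\Gamma$-program and disjoint sets of
\emph{required} and \emph{forbidden} atoms. It asks for a \emph{solution}: a model
that contains all required atoms and no forbidden ones. \emph{Endogenous model
expansion} is the case in which both sets are empty.
\end{definition}
Our algorithms find a solution if there is one. NP-completeness refers to deciding
whether one exists.

\begin{definition}
A schema is \emph{unate} if no variable occurs in its body both under an even and
under an odd number of negations. A language is \emph{standard} if all its schemas
are unate and it contains the schemas $a$ and $b\leftarrow a$.
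\end{definition}

\begin{definition}
The \emph{core} of a schema is the intersection of all its alternatives. A
\emph{trap} is a violated view $T$ in which $T$ does not settle. A language is
\begin{itemize}
\item \emph{definite} if $U\setminus A$ lies in the core, for every active view and
every trigger $A$;
\item \emph{upward} if no view is competitive or reads falsity, and the
non-violated views of each schema are closed under union;
\item \emph{optimistic} if no view with $T=S$ is competitive, no view reads
falsity, and every subset of a trap is a trap.
\end{itemize}
\end{definition}

\subsection{Complexity of Inference Tasks}
\begin{thm}\label{thm:mx}
Let $\Gamma$ be a standard language. If $\Gamma$ is both greedy and definite, or if
it is upward, then model expansion for $\Gamma$ is in P. Otherwise, it is
NP-complete.
\end{thm}
\begin{proof}
\emph{Greedy and definite languages.} Consider the logic program in which every
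rule has its core in place of a selected alternative. By
Lemma~\ref{lem:local}(c), every atom that a rule causes in a schedule comes from
its core. So the times of a schedule also satisfy (S1) and (S2) for this logic
program. Its well-founded model is therefore the only candidate. We compute it,
compare it with the input, and test it by Lemma~\ref{lem:greedy}.

\emph{Upward languages.} We maintain a set $N$ that contains every model without
forbidden atoms. Initially, $N$ is the set of atoms that are not forbidden. Suppose
a rule $r$ has a violated view $T$ in $N$. If all subsets of $T$ are violated,
reject. Otherwise, let $T^\circ$ be the largest non-violated subset, and delete
$\pi_r(T\setminus T^\circ)$ from $N$.

If no rule is violated, run the algorithm of Lemma~\ref{lem:greedy} on $N$, and
replace $N$ by $N\cap D$ for the final set $D$. To see that this is sound, let
$I\subseteq N$ be a model, and let $x$ be an earliest atom of $I\setminus D$ in a
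schedule. The rule that causes $x$ has a useful trigger whose atoms lie in
$I\cap D$, and this trigger settles. So the rule is active in $N$ and was fired. Its
selected alternative is admissible in $N$ too, so $x\in D$, a contradiction. When
neither step changes $N$, it is the greatest model without forbidden atoms, and we
check the required atoms.

\emph{Hardness.} A \emph{switch} is an instance with atoms $p,q$ such that some
solution contains $p$, some solution contains $q$, and none contains both. A switch
gives a reduction from SAT. Take a disjoint copy for every variable, with $p$ and
$q$ as its two literals. For every clause $c$, add a required atom $c$ and the rules
$c\leftarrow\ell$ for its literals $\ell$. These rules do not affect the copies, so
a solution exists if and only if the formula is satisfiable.

Suppose first that some view is competitive. Take the gadget for
$\gad{Either}(p,q)$ from Lemma~\ref{lem:either}, pinning with actual facts. Require
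its private true atoms and forbid its private false atoms. We saw that $p$ and $q$
cannot both be caused. An alternative that causes one of them along with the private
atoms omits the other, which is then false. So this is a switch. If $T=S$, it has
no forbidden atoms.

Suppose next that no view is competitive. If $\Gamma$ is not greedy, it is coupled,
and model checking is already NP-hard by Theorem~\ref{thm:main}. So let $\Gamma$ be
greedy, but neither definite nor upward.

There are an active view, a trigger $A$, a variable $v\notin A$, an admissible
alternative $H$ containing $v$, and an alternative $H'$ omitting $v$. Let $1$ be an
atom with a fact, and let $\rho(b,f)$ be the rule that maps $T-v$ to $1$, $v$ to $b$
and $F$ to $f$. If $H'\cap F=\emptyset$, then selecting $H$ or $H'$ gives the models
$\{1,b\}$ and $\{1\}$. Otherwise add $\rho(f,b)$. Selecting $H$ in the first rule and
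$H'$ in the second leaves $f$ without clauses and gives the model $\{1,b\}$. By
symmetry, $\{1,f\}$ is a model too. In both cases, $b$ is true in one model and false
in another. Take two disjoint copies, with atoms $b$ and $b'$, and add
$p\leftarrow b$ and $q\leftarrow b'$. It remains to exclude that $p$ and $q$ are
both true. There are two cases.
\begin{itemize}
\item Some schema has non-violated views $T_1,T_2$ whose union is violated. Add a
rule that maps $T_1\cap T_2$ to a fact, $T_1\setminus T_2$ to $p$,
$T_2\setminus T_1$ to $q$, and the other variables to a new forbidden atom. If $p$
and $q$ are both true, it is violated. To make exactly one of them true, schedule
the facts and the two copies, then that atom, and then the two remaining false atoms
together. Lemma~\ref{lem:local} gives (S2) for the new rule.
\item Some view has a useful trigger $A$ that does not settle. We may assume that
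all variables of $F$ occur negatively. Indeed, making the others unknown keeps the
body true, so they can be moved to $T$. Let $\nu(f,n)$ be the rule that maps $A$ to
a fact, $F$ to $f$ and $T\setminus A$ to $n$. It can cause $n$ if $f$ is false and
earlier. It cannot do so otherwise: if the body were true with $A\cup F$ true and
the rest unknown, then by unateness $A$ would settle. If $f$ and $n$ are both true,
the rule satisfies (S2) trivially. Add $\nu(p,n)$ and $\nu(q,n)$ for a new required
atom $n$, which we schedule last.
\end{itemize}
In both cases we obtain a switch.
\end{proof}

\begin{thm}\label{thm:emx}
Let $\Gamma$ be a standard language. If $\Gamma$ is in one of the two tractable
classes of Theorem~\ref{thm:mx}, has no traps, or is optimistic, then endogenous
model expansion for $\Gamma$ is in P. Otherwise, it is NP-complete.
\end{thm}
\begin{proof}
Suppose $\Gamma$ has no traps or is optimistic. Start with $D=\emptyset$. As long as
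some rule without a selected alternative has a body that is true when $D$ is true
and all other atoms are unknown, select an alternative and add its atoms to $D$. In
the optimistic case, select it so that afterwards $D$ contains the atoms of all
alternatives. This is possible because the view $S$ is not competitive.

Every rule that is violated in the final set $D$ has a trap as its view. If there is
no such rule, we place the false atoms last, and $D$ is a model by
Lemma~\ref{lem:local}. If there is one, we are in the optimistic case. Useful
triggers then settle, so induction along a schedule shows that every model is
contained in $D$. The view of that rule in any model would be a subset of a trap,
and hence violated. So there is no model.

For hardness, note that adding rules with only new atoms in their heads is harmless
in one direction: every model of the larger program restricts to a model of the
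smaller one. All facts below are on new atoms. Take a trap $T$. To require an atom
$c$, add $n\leftarrow c$ and a rule that maps $T$ to a fact and $F$ to the new atom
$n$. This rule is violated if $n$ is false, and it cannot cause $n$ because $T$ does
not settle. So exactly the models that contain $c$ extend to the larger program.

If some view with $T=S$ is competitive, the proof of Theorem~\ref{thm:mx} gives a
reduction without forbidden atoms, and we are done. Otherwise, since $\Gamma$ is not
optimistic, one of the following constructions forbids an atom $c$.
\begin{itemize}
\item If some view reads falsity, add $f\leftarrow c$ and $\nu(f,n)$, with $f$ and
$n$ new, and require $n$.
\item Suppose a trap $T$ has a subset $T_0$ that is not a trap. Then $T_0$ is not
violated, for otherwise it would settle with a true body, and so would $T$. Add
$c'\leftarrow c$ and a rule that maps $T_0$ to a fact, $T\setminus T_0$ to $c'$ and
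$S\setminus T$ to $f$, with $c'$ and $f$ new. If $c$ is true, so is $c'$, and then
$f$ can be neither false nor caused. If $c$ is false, make $c'$ and $f$ false and
place them last, together.
\end{itemize}
Thus model expansion reduces to endogenous model expansion, and
Theorem~\ref{thm:mx} applies.
\end{proof}

\begin{example}
The three tasks have different boundaries. Each language below consists of $a$,
$b\leftarrow a$ and the schemas listed.
\begin{center}
\begin{tabular}{lccc}
\hline
Schemas&Checking&Expansion&Endogenous\\\hline
$(a\cOr b)\leftarrow a$&P&P&P\\
$a\leftarrow\neg b$&P&P&P\\
$a\cOr b$&P&NP-c.&P\\
$(a\cOr b)\leftarrow a\land\neg c$&P&NP-c.&P\\
$(a\cOr b)\leftarrow c$&NP-c.&NP-c.&P\\
$a\leftarrow\neg b,\quad(a\cOr b)\leftarrow a$&P&NP-c.&NP-c.\\
$a\leftarrow\neg b,\quad(a\cOr b)\leftarrow\neg a\land\neg b\land\neg c$
&NP-c.&NP-c.&NP-c.\\\hline
\end{tabular}
\end{center}
Programs in the fourth language need not be total, so the tractability result of
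\cite{BVDV} does not apply to them. The last language is definite, so its programs
have at most one model, and yet all three tasks are hard.
\end{example}

\section{Conclusion}\label{sec:concl}
We classified model checking for every finite language of unnested, creation-free
propositional causal rules. Unless P $=$ NP, a non-degenerate language is tractable
exactly when its choices can be made greedily or it satisfies the matroid conditions
of Section~\ref{sec:mc}. For standard languages, we also classified model expansion
and endogenous model expansion. We leave open the two expansion tasks for other
languages, and the classification of theories with several endogenous predicates,
nested rules or object creation. For nested rules, a first question is whether the
randomised algorithm of Proposition~\ref{prop:nested} can be made deterministic.

\end{document}
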